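# The Accuracy Needed to Round an Exact Peng-Wei Semi-definite Program

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Suppose that the Peng-Wei semidefinite program (SDP) of a graph on $n$ vertices has a unique solution, and that this solution is a graph cut. An iterative solver returns only an $\epsilon$-optimal matrix, which must then be rounded. I determine how small $\epsilon$ has to be. For integer weights of polynomial size, the worst case is $\epsilon=2^{-2^{\Theta(n^2)}}$, already with two clusters. A matrix with an error of this order can still agree with an unrelated cut on 99% of the vertices. The construction also gives feasible SDPs of order $n$ whose solutions all have norm $2^{2^{\Omega(n^2)}}$, where Khachiyan's classical example gives $2^{2^{\Omega(n)}}$. For randomly perturbed weights, an inverse polynomial $\epsilon$ is enough.

## 2 Introduction

Minimizing the ratio cut of a graph is NP-hard, but on well clustered data its convex relaxation often loses nothing. Ling and Strohmer [8] gave a spectral condition under which the Peng-Wei SDP returns the optimal cut, following results for k-means such as [1]. Eisenach and Liu [4] and Li [7] adapted Renegar's first-order method [14] to this SDP, at a cost polynomial in $n$ and $1/\epsilon$. Li closes by suggesting that a rounding step would let the solver stop earlier. Existing guarantees for rounding and early stopping, such as [4, 9], rely on statistical models of the data.

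I ask how early one can stop when the only assumption is that the SDP has a unique solution and that it is a cut. For a linear program, polynomially many digits identify a unique optimal vertex. Here the number of digits is $2^{\Theta(n^2)}$. For all large even $n$, Theorem 7 gives a graph on which accuracy $2^{-2^{cn^2}}$ is not enough. Theorem 10 shows that accuracy $2^{-b2^{Cn^2}}$ is always enough for $b$-bit weights.

Doubly exponential numbers are familiar in general SDPs. They occur in Khachiyan's chain $x_{i+1}\ge x_i^2$ (see [12]), in Sturm's examples for error bounds [16], and in sum-of-squares proofs [11]. Tarasov and Vyalyi [17] simulate whole arithmetic circuits. These constructions spend at least one row of the matrix on each squaring, so they perform $O(n)$ squarings at order $n$. In the other direction, Porkolab and Khachiyan [13] proved that a feasible SDP of order $n$, with $m$ constraints and $b$-bit data, has a solution whose norm has logarithm at most $b\,n^{O(\min\{m,n^2\})}$. I know of no earlier example that approaches the exponent $n^2$. The NP-hardness of recognizing exact Max-Cut relaxations [3] is a different issue, since here exactness and uniqueness are promised.

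The lower bound performs $\Omega(n^2)$ successive squarings inside one matrix product. The layout is inspired by Strassen's degeneration of matrix multiplication into a quadratic number of scalar products [15]. Entries are moved into place using the identity that three controlled-NOT gates make a swap [10]. The resulting equations are enforced by the $n^2$ nonnegativity constraints of the Peng-Wei SDP.

Section 3 fixes the problem. Section 4 converts certain matrix equations into Peng-Wei SDPs of linear size. Section 5 constructs the equations. Section 6 proves the lower and upper bounds on the accuracy.

### 2.1 Notation

$\langle A,B\rangle=\mathrm{Tr}(A^TB)$, $\|A\|_F$ is the corresponding norm, and $A\circ B$ is the entrywise product. $\mathbb 1$ is the all-ones vector, $J$ is an all-ones matrix, and $\mathbf e_i$ is a standard basis vector. $[m]=\{1,\dots,m\}$. $A\succeq0$ means that $A$ is symmetric positive semidefinite, and $A\ge0$ is meant entrywise. $\mathcal T^*$ is the adjoint of a linear map $\mathcal T$. The constants $c$, $C$ and those in $O(\cdot)$ are positive and absolute.

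## 3 Problem Formulation

Let $L$ be the Laplacian of a graph with weights $w_{ij}\ge0$, and let $1<k<n$. The Peng-Wei SDP is

$$\text{minimize }\langle L,X\rangle\quad\text{subject to }X\succeq0,\quad X\ge0,\quad X\mathbb 1=\mathbb 1,\quad \mathrm{Tr}(X)=k.\tag{1}$$

Its value is denoted opt. A partition $\Gamma_1,\dots,\Gamma_k$ gives the *integer* matrix $X_{\rm cut}=\sum_a\mathbb 1_{\Gamma_a}\mathbb 1_{\Gamma_a}^T/|\Gamma_a|$, whose objective value is the ratio cut. I call the graph *exact* if (1) has a unique solution and that solution is integer.

**Accuracy and rounding.** The methods of [4, 7] use the strictly feasible matrix $F=\frac{k-1}{n-1}I+\frac{n-k}{n^2-n}J$. A feasible $X$ is *$\epsilon$-optimal* if

$$\langle L,X\rangle-\mathrm{opt}\le\epsilon\,(\langle L,F\rangle-\mathrm{opt}).\tag{2}$$

Note that $\langle L,F\rangle-\mathrm{opt}\le\mathrm{Tr}(L)$. Each entry of an integer matrix is either $0$ or at least $1/n$, which suggests the following rule.

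**Algorithm 1: Threshold rounding**

1. Input: a feasible matrix $X$.
2. Declare $i$ and $j$ to be in the same cluster if and only if $X_{ij}>\frac1{2n}$.

The algorithm *succeeds* if this relation is the optimal partition.

**Vector form for two clusters.** Let $k=2$ and $|\Gamma_1|=|\Gamma_2|=n/2$. Put $\pi_v=1$ on $\Gamma_1$ and $\pi_v=-1$ on $\Gamma_2$. For feasible $X$, the matrix $nX-J$ is positive semidefinite and annihilates $\mathbb 1$. Hence the feasible matrices are exactly those of the form

$$nX_{vw}=1+\pi_v\pi_w\langle p_v,p_w\rangle,$$

where the vectors $p_v$ satisfy

$$\sum_v\pi_vp_v=0,\qquad\sum_v\|p_v\|^2=n,\qquad\pi_v\pi_w\langle p_v,p_w\rangle\ge-1.\tag{3}$$

The matrix $X_{\rm cut}$ is obtained when all $p_v$ equal one unit vector.

## 4 SDP Conversion

We need to impose about $N^2$ linear equations using only $O(N)$ vertices. This is possible for the following class of equations. All objects belong to families indexed by $N$, and all matrices in the equations have $O(N)$ rows and columns.

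**Short systems.** A matrix is *admissible* if it is an integer matrix with entries of size $N^{O(1)}$, divided by a positive integer of size $N^{O(1)}$. A linear map is *short* if it is built by sums and compositions from $O(1)$ maps of these kinds:

- $V\mapsto AVB$, with $A$ and $B$ admissible;
- $V\mapsto E\circ V$, with $E$ a $0/1$ matrix;
- $V\mapsto V^T$.

Adjoints of short maps are short. Extracting or inserting a block is short, and so is $\mathrm{Tr}(V)=\mathbb 1^T(I\circ V)\mathbb 1$.

A *short system* has $O(1)$ unknown matrices $V_a$, some of which are required to be positive semidefinite. It has $O(1)$ equations $\sum_a\mathcal T_a(V_a)=A$, with each $\mathcal T_a$ short and $A$ admissible. An *$\eta$-solution* has entries of size $N^{O(1)}$, meets the semidefinite requirements, and satisfies the equations up to entrywise error $\eta$.

**Conversion to an orthogonality system.** An *orthogonality system* with integer parameters $(m,K)$ has unknown vectors $u_1,\dots,u_m$ in a Euclidean space of any dimension. It consists of:

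- at most $m$ homogeneous linear equations among the $u_i$, with integer coefficients of size at most $K$;
- the conditions $u_i\perp u_j$ for $(i,j)$ in a set $\mathcal E\subseteq[m]^2$.

An *$\eta$-solution* satisfies the linear equations exactly, and has $\|u_1\|=1$, all $\|u_i\|\le K$, and $|\langle u_i,u_j\rangle|\le\eta$ on $\mathcal E$.

**Lemma 1.** *Suppose that a short system is infeasible but has an $\eta$-solution. Then there is an orthogonality system with $m=O(N)$ and $K=N^{O(1)}$ which has only the zero solution, but has an $N^{O(1)}\eta$-solution.*

*Proof.* Introduce a new unknown for each intermediate matrix in the evaluation of the short maps. The relation $V'=E\circ V$ is written as $E\circ(V'-V)=0$ and $(J-E)\circ V'=0$. Let $V_0$ be a sufficiently large identity matrix of order $O(N)$. After clearing denominators, each of the $O(1)$ equations has the form

$$E\circ\sum_aA_aV_aB_a=0,\tag{4}$$

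with integer matrices $A_a,B_a$. Each $V_a$ occurs at most once in an equation, possibly transposed. The $\eta$-solution extends to these equations with error $N^{O(1)}\eta$.

Introduce a vector $x_i^a$ for each row of $V_a$ and a vector $y_j^a$ for each column. Identify $y^a$ with $x^a$ if $a=0$ or if $V_a$ must be positive semidefinite. For a sufficiently large integer $K_0=N^{O(1)}$, impose the following conditions.

1. Vectors with different superscripts $a$ are orthogonal.
2. The $x_i^0$ are pairwise orthogonal, and $x_i^0+x_1^0\perp x_i^0-x_1^0$.
3. For each equation (4) and each $(i,j)$ with $E_{ij}=1$,
$$\sum_{a,r}(A_a)_{ir}\,x_r^a\ \perp\ \sum_{a,r}(B_a)_{rj}\,y_r^a.$$
For a transposed unknown, $x^a$ and $y^a$ exchange roles.
4. Each vector $x$ among the $x_i^a,y_j^a$ has a new companion $x'$, with $x\perp x'$ and $x+x'+K_0x_1^0\perp x+x'-K_0x_1^0$.

Only $O(N)$ distinct vectors and linear combinations occur in these conditions. Name them $u_1,\dots,u_m$, with $u_1=x_1^0$. The linear equations of the system are the definitions of the combinations.

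Consider an exact solution. If $u_1\ne0$, scale it so that $\|u_1\|=1$. By conditions 1–3, the matrices $(V_a)_{ij}=\langle x_i^a,y_j^a\rangle$ then solve the short system, which is impossible. So $u_1=0$. Condition 4 now gives $\|x\|^2+\|x'\|^2=0$ for every $x$, and all vectors vanish.

For the approximate solution, realize the matrices $V_a$ in mutually orthogonal subspaces. Use Gram vectors for $V_0$ and the positive semidefinite unknowns. For the others, take $x_i^a=\mathbf e_i$ and let $y_j^a$ be the $j$th column. All norms are $N^{O(1)}$, so each $x'$ can be chosen in a fresh direction with $\|x\|^2+\|x'\|^2=K_0^2$. Conditions 1, 2 and 4 hold exactly, and condition 3 holds up to $N^{O(1)}\eta$. □

**Conversion to the Peng-Wei SDP.** The zero solution of an orthogonality system will correspond to the optimal cut. Its approximate solution will correspond to a very different matrix.

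**Theorem 2.** *Suppose that an orthogonality system with parameters $(m,K)$, $m\ge2$, has only the zero solution but has an $\eta$-solution. For every even $n\ge4m+12$ there is a graph on $n$ vertices, with positive integer weights of size $(nK)^{O(1)}$, which is exact for $k=2$ and has an $\eta$-optimal matrix $\hat X$ of the following form.*

*There are disjoint vertex sets $S^+$ and $S^-$, each containing exactly $s$ vertices of each optimal cluster, where $4s\ge n-4m-8$. The rows of $\hat X$ indexed by $S^+$ are identical, and so are those indexed by $S^-$. Moreover, $\hat X$ equals $2/n$ on $S^+\times S^+$ and $S^-\times S^-$, and equals $0$ on $S^+\times S^-$.*

*Proof.* Write $n/2=2m+2+r+2s$ with $r\in\{1,2\}$ and $s\ge1$. I use the same name for a vertex and for its vector in (3).

The cluster $\Gamma_1$ contains $d_1$ and $a_i^+,a_i^-$ for $i\in[m]$. The cluster $\Gamma_2$ contains $d_2$ and $b_i^+,b_i^-$ for $i\in[m]$. Each cluster also contains $r$ copies of $e$, one copy of $f$, and $s$ copies of each of $h^+$ and $h^-$.

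*The objective.* We impose the following linear conditions.

- All vertices with the same name, in either cluster, have equal vectors.
- $a_i^+-a_i^-=b_i^+-b_i^-$ for all $i$, and these differences satisfy the linear equations of the orthogonality system.
- With $\delta=1/(10m^2K^2)$,

$$h^+-h^-=\delta^{-1}(a_1^+-a_1^-),\qquad5f=3e+3h^+-h^-,\qquad d_1+d_2=h^++h^-.\tag{5}$$

We also impose the inner product conditions

$$\langle e,e\rangle=\langle f,f\rangle=\langle h^+,h^+\rangle=1,\qquad\langle a_i^\pm,e\rangle=\langle e,b_i^\pm\rangle=1\quad(i\in[m]),$$

$$\langle a_i^\pm,b_j^\pm\rangle=1\quad\text{for }(i,j)\in\mathcal E\text{ and all four choices of signs}.\tag{6}$$

Each inner product is taken between a vertex $v\in\Gamma_1$ and a vertex $w\in\Gamma_2$.

Give each linear condition $\sum_v\gamma_vp_v=0$ the penalty $\|\sum_v\gamma_vp_v\|^2=n\tilde\gamma^TX\tilde\gamma$. Here $\tilde\gamma$ is the vector $(\pi_v\gamma_v)_v$ with its mean subtracted. Give each inner product condition the penalty $1-\langle p_v,p_w\rangle=nX_{vw}$. Every penalty is nonnegative on the feasible set. Their sum is $\Psi(X)=n\langle A,X\rangle$, where $2n^2A$ is a symmetric integer matrix with entries of size $(nK)^{O(1)}$.

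Let $L_0=nI-J$ and

$$L=2n^2L_0AL_0+\kappa L_0,\tag{7}$$

where the integer $\kappa$ exceeds by one the largest absolute entry of the first term. Then $L$ has zero row sums and negative off-diagonal entries. It is therefore the Laplacian of a graph with weights as claimed. For feasible $X$ we have $L_0XL_0=n^2X-nJ$ and $\langle L_0,X\rangle=n(k-1)$. Hence $\langle L,X\rangle$ equals $2n^3\Psi(X)$ plus a constant.

*Exactness.* All conditions hold when the $p_v$ equal one unit vector, so $\Psi(X_{\rm cut})=0$.

Conversely, let $\Psi(X)=0$. By (6), $a_i^+-a_i^-\perp b_j^+-b_j^-$ for $(i,j)\in\mathcal E$. Thus the differences $a_i^+-a_i^-$ solve the orthogonality system, and they vanish. By (5), $h^+=h^-$ and $5f=3e+2h^+$. Since $f,e,h^+$ are unit vectors, they are equal, and then $d_1+d_2=2e$.

It follows that $\sum_v\langle p_v,e\rangle=n$. By (3), $\sum_v\|p_v-e\|^2=n-2n+n=0$. So $X=X_{\rm cut}$.

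*The matrix $\hat X$.* Let $u_1,\dots,u_m$ be the $\eta$-solution. Choose orthonormal vectors $e,z_0,z_1,\dots,z_m$ orthogonal to all the $u_i$. Set

$$h^\pm=\pm u_1,\qquad f=\tfrac35e+\tfrac45u_1,$$

$$a_i^\pm=e\pm\delta u_i+\delta z_i+\lambda_iz_0,\qquad b_j^\pm=e\pm\delta u_j-\delta\sum_{i=1}^m|\langle u_i,u_j\rangle|\,z_i,$$

$$d_1=-d_2=\tfrac12\sum_{i=1}^m(b_i^++b_i^--a_i^+-a_i^-).$$

Here $\lambda_1=-\lambda_2=\lambda$, and the other $\lambda_i$ are zero. All linear conditions hold, as does the first equation of (3).

Apart from its $z_0$ component, each $a_i^\pm$ and $b_j^\pm$ is within $2\delta mK^2=1/(5m)$ of $e$. The vector $d_1$ is orthogonal to $e$ and $z_0$, and $\|d_1\|\le2/5$. Therefore

$$\sum_v\|p_v\|^2=n-2+4\lambda^2+\xi,\qquad0\le\xi\le\frac4{25m}+\frac8{25},$$

where $\xi$ does not depend on $\lambda$. Some $\lambda$ with $\lambda^2\le1/2$ gives the second equation of (3).

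The inequalities in (3) fall into four cases.

- $\langle a_i^\pm,b_j^\pm\rangle=1+\delta^2(\pm\langle u_i,u_j\rangle-|\langle u_i,u_j\rangle|)\le1$.
- Two $a$ vectors, or two $b$ vectors, lie in the same cluster and have inner product at least $1-\frac12-\frac1{25}>0$.
- The vectors $e,f,h^\pm,d_1,d_2$ have norm at most $1$, so their inner products lie in $[-1,1]$.
- An $a$ or $b$ vector has inner product $1$ with $e$. Its inner products with $f,h^\pm,d_1,d_2$ have absolute value at most $\frac35+\frac15$.

Thus these vectors define a feasible $\hat X$. Only the conditions (6) have nonzero penalties, so

$$\Psi(\hat X)=4\delta^2\sum_{(i,j)\in\mathcal E}|\langle u_i,u_j\rangle|\le\eta/2.$$

A single inner product penalty gives $\Psi(F)\ge\frac{n-2}{n-1}\ge\frac12$. Hence $\hat X$ is $\eta$-optimal.

Finally, let $S^\pm$ consist of the copies $v$ of $h^+$ and $h^-$ with $\pi_vp_v=\pm u_1$. These sets have the stated properties. □

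## 5 Construction

Let $q\ge8$ be a power of two, $G=\mathbb Z_q^2$ and $N=q^2$. In this section I build a short system that forces one unknown to be positive and at most $2^{-2^{N^2/4}}$.

### 5.1 Rearranging the entries of a matrix

Let $\varphi=(\varphi_1,\varphi_2)$ be any map from $\mathbb Z_q^2$ to itself. For $i,j\in G$, define $\varphi_1(i,j),\varphi_2(i,j)\in G$ coordinate by coordinate. For $V\in\mathbb R^{G\times G}$, put

$$V^\varphi_{i,j}=V_{\varphi_1(i,j),\,\varphi_2(i,j)}.$$

**Lemma 3.** *The map $V\mapsto V^\varphi$ is short.*

*Proof.* Define the involution $\mathcal R(V)_{(x,y),(x',y')}=V_{(x,x'),(y,y')}$. Let $A$ be the $0/1$ matrix with $A_{g,g'}=1$ exactly when $g'=\varphi(g)$. Then $\mathcal R(V^\varphi)=A\,\mathcal R(V)A^T$. So it suffices to show that $\mathcal R$ is short.

Label $\mathbb Z_q$ by the binary vectors of length $\log_2q$, and let $H_{xy}=(-1)^{x\cdot y}$. Then $H^2=qI$. On $q\times q$ matrices define $\mathcal H(U)=\frac1qH(H\circ U)H$. For $U=\mathbf e_x\mathbf e_y^T$, with binary addition in the exponents,

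$$(H\circ\mathcal H(U))_{uv}=\tfrac1q(-1)^{(u+y)\cdot(v+x)}.$$

Therefore

$$\mathcal H^2(U)_{u'v'}=\frac1{q^2}\sum_{u,v}(-1)^{u'\cdot u+(u+y)\cdot(v+x)+v\cdot v'}=\frac1q(-1)^{u'\cdot v'+y\cdot u'+x\cdot v'},$$

because the sum over $u$ forces $v=u'+x$. Thus $H\circ\mathcal H^2(U)=\frac1qH\mathbf e_y\mathbf e_x^TH$, and $\mathcal H^3(U)=\mathbf e_y\mathbf e_x^T$. By linearity, $\mathcal H^3$ is transposition.

Now let $\Sigma_{(x,x'),(y,y')}=H_{x'y}$. The map

$$V\mapsto\tfrac1q(I\otimes H)(\Sigma\circ V)(H\otimes I)$$

is short, since $\Sigma$ is a difference of two $0/1$ matrices. For each fixed $x$ and $y'$, it applies $\mathcal H$ to the slice indexed by $(x',y)$. Its cube transposes each such slice, so its cube is $\mathcal R$. □

### 5.2 Repeated squaring in one matrix product

Let $\mathcal D=\{0,\dots,q/2-1\}^2\subset G$, in lexicographic order, and order $G$ arbitrarily. A matrix $\Theta\in\mathbb R^{\mathcal D\times G}$ has $T=N^2/4$ entries. Call them $\theta_0,\dots,\theta_{T-1}$, reading row by row. Set $\Theta_{t,a}=0$ for $t\notin\mathcal D$. We use three linear maps.

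- $\mathcal M(\Theta)=\begin{pmatrix}M^-\\M^+\end{pmatrix}\in\mathbb R^{2N\times N}$, where $M^-_{i,l}=\Theta_{l-i,\,l}$ and $M^+_{j,l}=\Theta_{j-l,\,l}$.
- $\mathcal B(Y)_{t,a}=Y^{12}_{a-t,\,a+t}$ for $(t,a)\in\mathcal D\times G$, where $Y^{12}$ is the upper right $N\times N$ block of $Y\in\mathbb R^{2N\times2N}$.
- $\mathcal S$ sends $(\theta_0,\dots,\theta_{T-1})$ to $(0,\theta_0,\dots,\theta_{T-2})$.

The maps $\mathcal M$ and $\mathcal B$ are short by Lemma 3. The map $\mathcal S$ is a sum of two maps of the form $\Theta\mapsto A\Theta B$. One shifts the columns, and the other moves the last column to the first, one row lower. So $\mathcal S$ is short too.

Let $\Theta_0$ have first entry $1/N$ and all other entries zero.

**Lemma 4.** *The equation*

$$\Theta=\Theta_0+\mathcal S\mathcal B\big(\mathcal M(\Theta)\mathcal M(\Theta)^T\big)\tag{8}$$

*has a solution $\Theta^*$ with $\|\Theta^*\|_F\le2/N$ and $0<\theta^*_{T-1}\le2^{-2^T}$.*

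*Proof.* Put $\alpha=1/N$ and $\beta_\tau=\frac12(2\alpha)^{2^\tau}$. Then $\beta_0=\alpha$ and $\beta_{\tau+1}=2\beta_\tau^2\le\beta_\tau/2$. I claim that the right side of (8) maps the box

$$\alpha^{2^\tau}\le\theta_\tau\le\beta_\tau\qquad(0\le\tau<T)$$

into itself. Entry $0$ of the image is $\alpha$. If $(t,a)$ is position $\tau<T-1$, entry $\tau+1$ of the image is

$$\sum_{l\in G}M^-_{a-t,\,l}M^+_{a+t,\,l}=\theta_\tau^2+\sum_{g\in G\setminus\{0\}}\Theta_{t+g,\,a+g}\,\Theta_{t-g,\,a+g}.\tag{9}$$

A term of the last sum vanishes unless $t'=t+g$ and $t''=t-g$, reduced modulo $q$, both lie in $\mathcal D$. There are at most $N/4$ such terms.

For such a term, $t'+t''\equiv2t\pmod q$, and both sides have coordinates in $[0,q-2]$. So $t'+t''=2t$ over the integers. Since $t'\ne t$, one of $t',t''$ comes after $t$ in lexicographic order. One factor of the term is therefore at most $\beta_{\tau+1}$, and the other is at most $\alpha$.

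Thus (9) is at least $\alpha^{2^{\tau+1}}$, and at most $\beta_\tau^2+\frac N4\alpha\beta_{\tau+1}=\frac34\beta_{\tau+1}$. This proves the claim, and Brouwer's theorem gives a fixed point in the box. The stated bounds follow from $\sum_\tau\beta_\tau\le2\alpha$ and $2\alpha\le1/4$. □

### 5.3 Forcing the fixed point

Equation (8) is not convex. To enforce it, we relax $Y=MM^T$ to $Y\succeq MM^T$, adjoin the dual of the problem of minimizing $\mathrm{Tr}(Y)$, and require zero duality gap.

Put $M_0=\mathcal M(\Theta_0)$ and $\mathcal T=\mathcal M\mathcal S\mathcal B$. Consider the system

$$\begin{gathered}\Theta=\Theta_0+\mathcal S\mathcal B(Y),\qquad M=\mathcal M(\Theta),\qquad P=\begin{pmatrix}Y&M\\M^T&I\end{pmatrix}\succeq0,\\ \Omega=I+\mathcal T^*(R)+\mathcal T^*(R)^T,\qquad2\Omega-I\succeq0,\qquad Q=\begin{pmatrix}\Omega&-R\\-R^T&Z\end{pmatrix}\succeq0,\\ \mathrm{Tr}(Y)+\mathrm{Tr}(Z)-2\,\mathrm{Tr}(M_0^TR)=0.\end{gathered}\tag{10}$$

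With $P$, $Q$ and $2\Omega-I$ as additional unknowns, this is a short system.

**Theorem 5.** *System (10) has a solution with entries $O(1)$, and every solution has $\Theta=\Theta^*$.*

*Proof.* The first line of (10) gives $M=M_0+\mathcal T(Y)$, with $Y$ symmetric. The first two lines therefore imply

$$\langle P,Q\rangle=\langle Y,\Omega\rangle-2\langle M,R\rangle+\mathrm{Tr}(Z)=\mathrm{Tr}(Y)+\mathrm{Tr}(Z)-2\langle M_0,R\rangle.$$

So the last line says that $\langle P,Q\rangle=0$.

For existence, take $\Theta=\Theta^*$, $M=\mathcal M(\Theta^*)$ and $Y=MM^T$. The first line holds by (8). The map $\mathcal M$ writes each entry twice. The maps $\mathcal S$ and $\mathcal B$ read each entry at most once; for $\mathcal B$ this holds because $2t$ determines $t\in\mathcal D$. Hence $\|M\|_F\le2\sqrt2/N$, and $\mathcal T$ has operator norm at most $\sqrt2$ for the Frobenius norm.

If $\Omega$ is symmetric and $\|\Omega-I\|_F\le1/2$, then

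$$\|\mathcal T^*(\Omega M)+\mathcal T^*(\Omega M)^T\|_F\le2\sqrt2\cdot\tfrac32\,\|M\|_F\le\tfrac{12}N\le\tfrac12.$$

By Brouwer's theorem, some $\Omega$ in this ball satisfies $\Omega=I+\mathcal T^*(\Omega M)+\mathcal T^*(\Omega M)^T$. It has $2\Omega-I\succeq0$. Put $R=\Omega M$ and $Z=M^T\Omega M$. Then

$$P=\begin{pmatrix}M\\I\end{pmatrix}\begin{pmatrix}M^T&I\end{pmatrix},\qquad Q=\begin{pmatrix}I\\-M^T\end{pmatrix}\Omega\begin{pmatrix}I&-M\end{pmatrix}.$$

These are positive semidefinite and $QP=0$. So (10) holds, with entries $O(1)$.

For uniqueness, take any solution. By the Schur complement, $Y-MM^T\succeq0$. The matrix $P$ is the sum of $\begin{pmatrix}M\\I\end{pmatrix}\begin{pmatrix}M^T&I\end{pmatrix}$ and $\mathrm{blockdiag}(Y-MM^T,0)$. Therefore

$$0=\langle P,Q\rangle\ge\langle Y-MM^T,\Omega\rangle\ge\tfrac12\mathrm{Tr}(Y-MM^T),$$

and $Y=MM^T$. The solution set is convex. Applying this identity to two solutions and to their midpoint gives $(M-M')(M-M')^T=0$. So $M$ is unique, and hence so are $Y$ and $\Theta$. □

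This already has a consequence for general SDPs.

**Corollary 6.** *There is a feasible system of linear equations in a positive semidefinite matrix of order $8N+2$, with integer coefficients of size $O(N)$, such that every solution has an entry at least $2^{2^{N^2/4}}$.*

*Proof.* Use a block diagonal matrix with blocks $P$, $Q$, $2\Omega-I$ and $\begin{pmatrix}\theta_{T-1}&1\\1&x\end{pmatrix}$. Impose (10), eliminate $\Theta$, and multiply the equations by $N$. By Theorem 5, the system is feasible and every solution has $x\ge1/\theta^*_{T-1}$. □

Thus the exponent $n^2$ in the bound of [13] is optimal up to a logarithmic factor.

## 6 Computational Complexity

### 6.1 Worst-Case Weights

**Theorem 7.** *For every sufficiently large even $n$ there is a graph on $n$ vertices, with positive integer weights at most $n^C$, which is exact for $k=2$ and has a $2^{-2^{cn^2}}$-optimal matrix $\hat X$. This matrix has the form described in Theorem 2, with $|S^+|+|S^-|=4s\ge0.99n$.*

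*Proof.* Add the equation $\theta_{T-1}=0$ to (10). By Lemma 4 and Theorem 5, the resulting short system is infeasible but has a $2^{-2^T}$-solution. Lemma 1 gives an orthogonality system with $m\le C_1N$ and $K=N^{O(1)}$, for an absolute constant $C_1$.

Choose the largest power of two $q$ with $4C_1q^2+12\le n/100$. Then $N=\Omega(n)$. Theorem 2 gives the graph, together with a matrix $\hat X$ that is $N^{O(1)}2^{-2^{N^2/4}}$-optimal. □

On $S^+\cup S^-$, the matrix $\hat X$ coincides with the integer matrix of a bisection that separates $S^+$ from $S^-$. The optimal cut splits both of these sets in half.

**More clusters.** The same order of accuracy is needed for $2<k\le n/2$ with $n-k$ even. Use the construction on $n-k+2$ vertices and add $k-2$ vertices. Extend the matrix $A$ from the proof of Theorem 2 by ones in the new off-diagonal entries and zeros in the new diagonal entries. It is still a positive semidefinite matrix plus a nonnegative one. So $\langle A,X\rangle\ge0$ for feasible $X$, and equality forces the new vertices to be singletons and the old block to be $X_{\rm cut}$. Now apply (7), with the multiplier $2n^2$ replaced by the old one, and use $\mathrm{blockdiag}(\hat X,I)$. Since $\langle A,F\rangle\ge n^{-2}$, the relative error grows by at most a polynomial factor.

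**Gaussian weights.** Any positive weights are proportional to Gaussian weights of points in $\mathbb R^{n-1}$. Indeed, for large $\Lambda$ the numbers $\Lambda-2\ln w_{ij}$ are the squared edge lengths of a nearly regular simplex. Scaling the weights changes neither exactness nor (2), so the lower bound applies to the Gaussian graphs of [7, 8].

The next result shows that the failure is not special to Algorithm 1, and that it also occurs along the path followed by interior point methods.

**Corollary 8.** *Let $n$ be large and even, and let $\epsilon=2^{-2^{cn^2}}$ as in Theorem 7.*

*(a) Consider any randomized procedure that receives a feasible matrix, but not $L$, and returns at most $2^{n/2}$ candidate partitions. There are an exact graph and an $\epsilon$-optimal input for which the optimal partition is a candidate with probability at most $2^{-n/3}$.*

*(b) For the graph of Theorem 7, let $X(\mu)$ minimize $\langle L,X\rangle-\mu\ln\det X-\mu\sum_{i,j}\ln X_{ij}$ over the feasible set. Algorithm 1 fails on $X(\mu)$ for every $\mu\ge\epsilon(\langle L,F\rangle-\mathrm{opt})$.*

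*Proof.* (a) Relabel the graph of Theorem 7 by independent uniform permutations of $S^+$ and $S^-$. This leaves $\hat X$ and $F$ unchanged, so $\hat X$ remains $\epsilon$-optimal. The optimal partition becomes uniform over $\binom{2s}{s}^2\ge2^{5n/6}$ possibilities. The candidates computed from $\hat X$ are independent of the relabelling. So the average success probability is at most $2^{-n/3}$, and some relabelling does no better.

(b) Write $X=X(\mu)$. The first-order optimality condition in the direction $\hat X-X$ is

$$\langle X^{-1},\hat X\rangle+\sum_{i,j}\frac{\hat X_{ij}}{X_{ij}}=n^2+n+\frac{\langle L,\hat X-X\rangle}{\mu}\le n^2+n+1.\tag{11}$$

Every term on the left is nonnegative. There are $8s^2$ ordered pairs within $S^+$ or within $S^-$, and $\hat X_{ij}=2/n$ on each. Half of them cross the optimal cut, and $4s^2\ge0.245n^2$.

If Algorithm 1 succeeded, each crossing pair would have $X_{ij}\le\frac1{2n}$. These pairs would contribute at least $0.98n^2$ to (11). Since $\sum_{i,j}X_{ij}=n$, the Cauchy–Schwarz inequality shows that the other $4s^2$ pairs contribute at least $\frac2n\cdot\frac{(4s^2)^2}{n}\ge0.12n^2$. The total $1.1n^2$ contradicts (11) for large $n$. □

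Suppose that a method starts at $\mu=\langle L,F\rangle-\mathrm{opt}$ and divides $\mu$ by at most $2^{n^{O(1)}}$ per step. By part (b), it needs $2^{\Omega(n^2)}$ steps before Algorithm 1 succeeds on $X(\mu)$.

For the matching upper bound, I use the quadratic case of the main theorem of Jeronimo, Perrucci and Tsigaridas [6].

**Lemma 9.** *Let $\mathcal K\subset\mathbb R^\nu$, $\nu\ge2$, be a nonempty compact set defined by $r$ polynomial equations and weak inequalities, and let $g$ be a polynomial. Suppose that all these polynomials have degree at most two and integer coefficients of size at most $B$, where $B\ge2\nu+2r$. If $\min_{\mathcal K}g>0$, then $\min_{\mathcal K}g\ge(2^{4+\nu/2}B)^{-\nu4^\nu}$.*

**Theorem 10.** *Let a graph with integer weights at most $2^b$, $b\ge1$, be exact for some $1<k<n$. Then Algorithm 1 succeeds on every $2^{-b2^{Cn^2}}$-optimal matrix.*

*Proof.* Suppose that the algorithm errs on the pair $(i,j)$ for a feasible $X$. Then $2nX_{ij}\ge1$ if $i$ and $j$ are in different clusters, and $2nX_{ij}\le1$ if they are in the same cluster. The matrix $X_{\rm cut}$ violates this inequality.

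Let $\mathcal K$ be the set of $U\in\mathbb R^{n\times n}$ such that $UU^T$ is feasible and satisfies this inequality. It is nonempty and compact, and is defined by at most $n^2+n+2$ quadratic conditions. Put

$$g(U)=\big(\langle L,UU^T\rangle-\mathrm{opt}\big)\prod_a|\Gamma_a|.$$

This polynomial has integer coefficients, and it is positive on $\mathcal K$ by uniqueness. Since $\prod_a|\Gamma_a|\le2^n$, Lemma 9 applies with $\nu=n^2$ and $B=2^{b+4n}$. Using $\mathrm{Tr}(L)\le n^22^b$, we obtain

$$\frac{\langle L,X\rangle-\mathrm{opt}}{\langle L,F\rangle-\mathrm{opt}}\ge\frac{\big(2^{4+n^2/2+b+4n}\big)^{-n^24^{n^2}}}{n^22^{n+b}}>2^{-b2^{Cn^2}}$$

for a sufficiently large $C$. □

For weights of polynomial size, Theorems 7 and 10 together give $\log\log(1/\epsilon)=\Theta(n^2)$.

### 6.2 Perturbed Weights

The instances above depend on exact cancellations, which noise destroys. The following proof adapts the winner gap argument of Beier and Vöcking [2].

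**Theorem 11.** *Let the weights $w_{ij}\in[0,1]$, $i<j$, be independent, with densities at most $\rho$. Let $0<p<1$. With probability at least $1-p$, either no integer matrix solves (1), or the graph is exact and Algorithm 1 succeeds on every $\frac{p}{4\rho n^7}$-optimal matrix.*

*Proof.* Put $\delta=p/(\rho n^4)$ and $d_{ij}(X)=X_{ii}+X_{jj}-2X_{ij}$. Then $\langle L,X\rangle=\sum_{i<j}w_{ij}d_{ij}(X)$. On integer matrices, $d_{ij}$ takes at most $n^2$ values.

Fix all weights except $x=w_{ij}$, and allow $x$ to be any real number. The optimal value $\mathrm{opt}(x)$ is concave. Among integer matrices with $d_{ij}=y$, the best objective value has the form $c_y+xy$. Hence $I_y=\{x:c_y+xy\le\mathrm{opt}(x)\}$ is an interval.

The probability that $w_{ij}\in I_y$ but $[w_{ij}-\delta,w_{ij}+\delta]\not\subseteq I_y$ is at most $2\rho\delta$. By a union bound over $i<j$ and $y$, none of these events occurs, with probability at least $1-p$.

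In that case, an optimal integer matrix $X_{\rm cut}$ remains optimal when any one weight changes by $\pm\delta$. For feasible $X$ and $\Delta=X-X_{\rm cut}$, this gives

$$\langle L,X\rangle-\mathrm{opt}\ge\delta\max_{i,j}|d_{ij}(\Delta)|.$$

Since $\Delta\mathbb 1=0$, we have $\Delta=-\frac12(I-J/n)\,d(\Delta)\,(I-J/n)$, where $d(\Delta)$ is the matrix with entries $d_{ij}(\Delta)$. So

$$\max_{i,j}|\Delta_{ij}|\le\frac2\delta\big(\langle L,X\rangle-\mathrm{opt}\big).$$

This proves uniqueness. Because $\mathrm{Tr}(L)<n^2$, the right side is less than $\frac1{2n}$ when $X$ is $\frac\delta{4n^3}$-optimal. Algorithm 1 then succeeds. □

In this model, any solver whose cost is polynomial in $n$ and $1/\epsilon$ can be stopped after a time polynomial in $n$, $\rho$ and $1/p$.

## 7 Conclusion

For an exact Peng-Wei SDP with integer weights of polynomial size, the accuracy needed for rounding is $2^{-2^{\Theta(n^2)}}$ in the worst case. It is inverse polynomial after a random perturbation of the weights. An early stopping guarantee at a practical accuracy therefore needs a quantitative assumption beyond exactness.

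The lower bound concerns rounding an approximate solution. It does not say that the optimal cut of an exact graph is hard to find, because the ellipsoid method with lattice reduction finds it in polynomial time. To see this, run the algorithm of [5, Section 6.4] that decides whether a rational polytope is empty. Answer an infeasible query by a violated inequality, and a feasible query by the objective $L$. These answers are valid for the empty set, and they are valid for $\{X_{\rm cut}\}$ until that point is queried. So $X_{\rm cut}$ must occur among the queries, and it is the best feasible one.

Two questions remain. I have not determined whether Renegar's iterates, from the starting point used in [7], stay away from the optimal cut as long as the central path does. It is also open whether doubly exponential accuracy can be necessary for data in a fixed dimension.
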